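\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Growth of the Eigenfunctions of the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for kernel methods often involve the uniform norm of the Mercer eigenfunctions. For the Gaussian kernel on the $d$-dimensional unit cube, with a design density bounded above and below, Dommel and Pichler proved that the $\ell$th eigenfunction is $\mathcal{O}(\ell^{2})$.

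We determine the optimal exponents. For every such density the eigenfunctions grow with an exponent strictly below $1$, and no exponent below $1$ serves all densities. For continuous densities the optimal exponent is $1-\frac{1}{2d}$, and a generic continuous density attains it. For the uniform density the product eigenbasis grows with the exact order $\sqrt{\ell}$. The upper bounds follow from a weighted estimate at the vertices of the cube. The generic lower bound comes from turning an approximate eigenfunction into an exact one by a small change of the density.

\medskip
\noindent\textbf{Keywords:} Gaussian kernel $\cdot$ Mercer eigenfunctions $\cdot$ reproducing kernel Hilbert spaces $\cdot$ orthogonal polynomials
\end{abstract}

\section{Introduction}

Mercer's theorem expands a kernel in the eigenfunctions of its integral operator. These functions are normalized in $L^{2}$, whereas a learning method evaluates them at single points. Their uniform norm therefore enters concentration inequalities, uniform error bounds and the analysis of low rank approximations.

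We study the Gaussian kernel $k(x,y)=e^{-\sigma|x-y|^{2}}$, $\sigma>0$, on $\mathcal{X}=[0,1]^{d}$. A probability density $p$ on $\mathcal{X}$ is \emph{admissible} if $0<p_{\min}\le p\le p_{\max}<\infty$, and we put $T\coloneqq p_{\max}/p_{\min}$. The operator
\[
(L_{k}f)(y)=\int_{\mathcal{X}}k(x,y)f(x)p(x)\,dx
\]
has eigenvalues $\mu_{1}\ge\mu_{2}\ge\dots>0$ and eigenfunctions $\varphi_{1},\varphi_{2},\dots$, orthonormal in $L^{2}(p\,dx)$. In this setting Dommel and Pichler \cite[Section~3.3]{DP} prove that $\|\varphi_{\ell}\|_{\infty}\le b\,\ell^{2}$. We show that
\begin{equation}\label{eq:intro}
\|\varphi_{\ell}\|_{\infty}\le C\cdot
\begin{cases}
\ell^{\,1-c_{0}/(d\sqrt{T})} & \text{for every admissible }p,\\
\ell^{\,1-1/(2d)+\eps} & \text{for continuous }p\text{ and every }\eps>0,\\
\ell^{\,1-1/(2d)} & \text{for H\"older continuous }p,\\
\ell^{\,1/2} & \text{for uniform }p\text{ and the product eigenbasis,}
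\end{cases}
\end{equation}
where $c_{0}>0$ is an absolute constant.

Lower bounds accompany all four cases. There are admissible densities with growth exponent arbitrarily close to $1$. A generic continuous density has exactly the exponent $1-\frac{1}{2d}$, and H\"older continuous densities come arbitrarily close to it. No admissible density has an exponent below $\frac12$. For $d\ge2$ the uniform density is thus exceptional, as an arbitrarily small perturbation raises its exponent.

The argument in \cite{DP} bounds $\varphi_{\ell}(x)^{2}$ by a sum which involves all preceding eigenfunctions. At a vertex this sum has order $\ell^{2}$, so no refinement of that argument gives less than linear growth. We use the eigenvalue equation instead. Up to Gaussian factors, it says that $\varphi_{\ell}$ nearly belongs to a space of polynomials to which $p\varphi_{\ell}$ is nearly orthogonal. This limits how much of $\varphi_{\ell}$ can concentrate at a vertex.

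For the lower bound in the continuous case we superpose eigenfunctions with almost equal eigenvalues. The superposition is large at a vertex, but it is only an approximate eigenfunction. An iteration corrects the function and the density together, and its limit is an exact eigenfunction.

\paragraph{Related literature.}

The quadratic bound of \cite{DP} is the best bound in terms of the index that we know from the literature. The underlying sums of squared eigenfunctions are also studied by Dommel \cite{Dommel}, and Lin and Reimherr \cite{LR} apply polynomial inequalities to the Gaussian kernel on Lipschitz domains. Janz, Akhavan and Tsybakov \cite{JAT} point out that uniformly bounded eigenfunctions have been assumed for this kernel without proof. Iwazaki \cite[Appendix~G.2]{Iwazaki} notes the lack of information on the eigenfunctions for the uniform measure. The eigenvalues are better understood, see Widom \cite{Widom}. We use the description of the reproducing kernel Hilbert space (RKHS) by Steinwart, Hush and Scovel \cite{SHS}. Karvonen and Suzuki \cite{KS} estimate the norm of weighted polynomials in this space.

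The closest work in method concerns Steklov's problem for orthogonal polynomials on the unit circle. For weights bounded above and below, Denisov \cite{Denisov} proves polynomial lower bounds. He also presents an upper bound of Nazarov, obtained by a contraction argument which goes back to Bernstein. Our weighted estimate adapts that argument. The passage to several variables resembles Hirschman's treatment of multipliers with power weights \cite{Hirschman}. Our example of almost linear growth follows the plan of \cite{ADT,Denisov}, which is to prescribe a polynomial, to derive a weight from it and to localize. The prescribed polynomial has shifted zeros, a classical device from nonharmonic Fourier series \cite{Levinson}.

An approximate eigenfunction of a fixed operator need not be close to an exact one, as Arnol'd \cite{Arnold} observed. This is why the density has to be changed. Our successive corrections are in the spirit of de Leeuw, Kahane and Katznelson \cite{LKK}.

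\paragraph{Outline of the paper.}

Section~\ref{sec:Legendre} proves weighted inequalities for Legendre expansions. Section~\ref{sec:Gauss} transfers them to the Gaussian kernel and develops the correction scheme. Section~\ref{sec:Main} derives \eqref{eq:intro}, the lower bounds and a sharp form of the interpolation inequality of \cite{DP}. Section~\ref{sec:Summary} summarizes and names the open cases. Four technical proofs are in the appendices.

\section{The Legendre projection}\label{sec:Legendre}

We compute on $Q\coloneqq[-1,1]^{d}$. Integrals over $Q$ and over $[-1,1]$ refer to the Lebesgue measure normalized to mass one, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ belong to the corresponding real space $L^{2}$. We single out the vertex $\one\coloneqq(1,\dots,1)$ and its orthant $Q_{+}\coloneqq[0,1]^{d}$. The symbols $\lesssim$ and $\asymp$ hide positive constants which depend only on fixed parameters, never on degrees, indices or eigenvalues.

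\subsection{Partial sums in one variable}

Let $e_{0},e_{1},\dots$ be the orthonormal Legendre polynomials. They satisfy the classical bounds (cf.\ \cite[Chapter~VII]{Szego})
\begin{equation}\label{eq:Leg}
e_{j}(x)^{2}\le e_{j}(1)^{2}=2j+1,\qquad e_{j}(x)^{2}\lesssim(1-x^{2})^{-1/2},\qquad\|e_{j}'\|_{\infty}\le j^{2}\|e_{j}\|_{\infty}.
\end{equation}
Let $S_{N}$ be the orthogonal projection with kernel $S_{N}(x,y)=\sum_{j\le N}e_{j}(x)e_{j}(y)$. Denote by $B_{a}$ the smallest constant such that
\[
\int(S_{N}g)^{2}(1-x)^{a}\,dx\le B_{a}^{2}\int g^{2}(1-x)^{a}\,dx\qquad\text{for all }N\text{ and }g.
\]
Muckenhoupt's theorem on the mean convergence of Jacobi series \cite[Theorem~1]{Muckenhoupt}, specialized to Legendre series in $L^{2}$, states that $B_{a}<\infty$ for $|a|<\frac12$. We also need the behavior of $B_{a}$ near $a=0$.

\begin{lem}[Small weight exponents]\label{lem:Ba}
With $B\coloneqq B_{1/4}\ge1$ it holds that $B_{a}^{2}\le1+64B^{2}a^{2}$ for $0<a\le\frac14$.
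\end{lem}

\begin{proof}
Let $F(z)$ be the finite rank operator on complex $L^{2}$ with kernel $(1-x)^{z/2}S_{N}(x,y)(1-y)^{-z/2}$. It is analytic and bounded in the strip $|\operatorname{Re}z|\le\frac14$. Its norm depends only on $\operatorname{Re}z$, and $F(z)^{*}=F(-\bar z)$. Hence $\|F(z)\|\le B$ on both boundary lines, and in the whole strip by the three lines theorem. The Schwarz lemma on the disc $|z|\le\frac14$ gives
\[
\|F(a)-F(a)^{*}\|=\|F(a)-F(-a)\|\le8Ba.
\]
The operator $F(a)$ is idempotent. With respect to its range and the orthogonal complement it has the form $\left(\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right)$. Thus $\|F(a)\|^{2}=1+\|X\|^{2}=1+\|F(a)-F(a)^{*}\|^{2}$. The supremum over $N$ gives the claim.
\end{proof}

The next lemma measures how far the kernel $S_{N}(x,\cdot)$ spreads away from the endpoint.

\begin{lem}[Moments of the projection kernel]\label{lem:moment}
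Let $0<a<1$, $a\ne\frac12$, and $a_{*}\coloneqq\min\{a,\frac12\}$. Then
\[
\int S_{N}(x,y)^{2}(1-y)^{a}\,dy\lesssim(N+1)^{2-2a_{*}},\qquad x\in[0,1].
\]
\end{lem}

\begin{proof}
The computation is in Appendix~\ref{app:moment}.
\end{proof}

\subsection{Extension to lower sets}

For $\alpha\in\mathbb{N}_{0}^{d}$ put $|\alpha|\coloneqq\sum_{i}\alpha_{i}$, $e_{\alpha}(x)\coloneqq\prod_{i}e_{\alpha_{i}}(x_{i})$ and $\hat g_{\alpha}\coloneqq\langle g,e_{\alpha}\rangle$. A set $\Lambda\subset\mathbb{N}_{0}^{d}$ is a \emph{lower set} if, together with $\alpha$, it contains every componentwise smaller index. Let $\Pi_{\Lambda}g\coloneqq\sum_{\alpha\in\Lambda}\hat g_{\alpha}e_{\alpha}$. We measure concentration at the vertex by the norm
\[
\|g\|_{(a)}^{2}\coloneqq\int_{Q}\frac{g^{2}}{\omega_{a}},\qquad\text{where}\quad\omega_{a}(x)\coloneqq\sum_{i=1}^{d}(1-x_{i})^{a}\asymp|x-\one|^{a},\quad0<a<1.
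\]
Note that $\|g\|\lesssim\|g\|_{(a)}\lesssim\|g\|_{\infty}$.

\begin{prop}[Projection onto a lower set]\label{prop:lower}
Let $\Lambda\subset\{0,\dots,n-1\}^{d}$ be a lower set. Then
\begin{align}
\|\Pi_{\Lambda}g\|_{(a)} & \le B_{a}\|g\|_{(a)} && \text{for }0<a<\tfrac12,\label{eq:Pi1}\\
\max_{Q_{+}}|\Pi_{\Lambda}g| & \lesssim n^{d-a_{*}}\|g\|_{(a)} && \text{for }0<a<1,\ a\ne\tfrac12.\label{eq:Pi2}
\end{align}
\end{prop}

\begin{proof}
Write $x=(x_{1},x')$ and $\alpha=(\alpha_{1},\alpha')$. For fixed $\alpha'$ the section of $\Lambda$ is of the form $\{0,\dots,N(\alpha')\}$, with $N(\alpha')=-1$ and $S_{-1}=0$ if it is empty. So $\Pi_{\Lambda}$ maps $h=\sum_{\alpha'}h_{\alpha'}(x_{1})e_{\alpha'}(x')$ to $\sum_{\alpha'}(S_{N(\alpha')}h_{\alpha'})(x_{1})e_{\alpha'}(x')$. Parseval's identity in $x'$ yields
\[
\int(\Pi_{\Lambda}h)^{2}(1-x_{1})^{a}\le B_{a}^{2}\int h^{2}(1-x_{1})^{a}.
\]
The same holds for every coordinate, and the sum of these inequalities is $\int(\Pi_{\Lambda}h)^{2}\omega_{a}\le B_{a}^{2}\int h^{2}\omega_{a}$. As $\Pi_{\Lambda}$ is symmetric, \eqref{eq:Pi1} follows by duality.

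For the kernel of $\Pi_{\Lambda}$ and $x\in Q_{+}$, Lemma~\ref{lem:moment} and \eqref{eq:Leg} give
\[
\int\Pi_{\Lambda}(x,y)^{2}(1-y_{1})^{a}\,dy=\sum_{\alpha'}e_{\alpha'}(x')^{2}\int S_{N(\alpha')}(x_{1},y_{1})^{2}(1-y_{1})^{a}\,dy_{1}\lesssim n^{2(d-1)}n^{2-2a_{*}}.
\]
Again we sum over the coordinates. The Cauchy--Schwarz inequality then proves \eqref{eq:Pi2}.
\end{proof}

\section{The Gaussian kernel}\label{sec:Gauss}

We identify $Q$ with $\mathcal{X}$ by $x\mapsto(\one+x)/2$ and keep the symbols $p$ and $\varphi_{\ell}$. The kernel becomes $G(x)e^{\tau x\cdot y}G(y)$, where $\tau\coloneqq\sigma/2$ and $G(x)\coloneqq e^{-\tau|x|^{2}/2}$. Let $K$ be the integral operator on $L^{2}$ with kernel $e^{\tau x\cdot y}$. With $w\coloneqq pG^{2}$ and $f_{\ell}\coloneqq\varphi_{\ell}/G$, the eigenvalue problem reads
\begin{equation}\label{eq:EVP}
K(wf_{\ell})=\mu_{\ell}f_{\ell},\qquad\int f_{\ell}f_{h}\,w=\delta_{\ell h}.
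\end{equation}
In this section we study \eqref{eq:EVP} for an arbitrary \emph{weight}, that is, a measurable function with $0<w_{-}\le w\le w_{+}<\infty$. Constants may depend on $d$, $\tau$ and $w_{\pm}$. Up to a constant factor, every weight comes from an admissible density.

The RKHS $\F$ of $e^{\tau x\cdot y}$ has the orthonormal basis $\xi_{\alpha}(x)\coloneqq(\tau^{|\alpha|}/\alpha!)^{1/2}x^{\alpha}$, cf.\ \cite{SHS}. Its elements are real analytic, $\|f\|_{\infty}\lesssim\|f\|_{\F}$, and
\begin{equation}\label{eq:repro}
\langle Kg,f\rangle_{\F}=\langle g,f\rangle,\qquad g\in L^{2},\ f\in\F.
\end{equation}
In particular $K$ is injective. The operator $K_{w}f\coloneqq K(wf)$ is compact, self-adjoint and injective on $\F$, with quadratic form $\int f^{2}w$. Its eigenvectors $\sqrt{\mu_{\ell}}f_{\ell}$ form an orthonormal basis of $\F$.

\subsection{The norm in Legendre coordinates}

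Define
\[
m_{j}\coloneqq\prod_{i=1}^{j}\min\Bigl\{\frac12,\frac{\tau}{4i}\Bigr\}\asymp\frac{(\tau/4)^{j}}{j!}\qquad\text{and}\qquad m_{\alpha}\coloneqq\prod_{i=1}^{d}m_{\alpha_{i}}.
\]
Up to constants, the Legendre basis diagonalizes the norm of $\F$.

\begin{prop}[Equivalent norm]\label{prop:norm}
A function $f\in L^{2}$ belongs to $\F$ if and only if $\sum_{\alpha}\hat f_{\alpha}^{2}/m_{\alpha}<\infty$, and then $\|f\|_{\F}^{2}\asymp\sum_{\alpha}\hat f_{\alpha}^{2}/m_{\alpha}$.
\end{prop}

\begin{proof}
The change of basis is estimated in Appendix~\ref{app:norm}.
\end{proof}

To a level $\mu>0$ we attach a degree, a lower set and a family of coefficients,
\[
n=n(\mu)\coloneqq\min\{j\ge1\colon m_{j}\le\mu\},\qquad\Lambda\coloneqq\{\alpha\colon m_{\alpha}>\mu\},\qquad\chi_{\alpha}\coloneqq\min\Bigl\{\frac{m_{\alpha}}{\mu},\frac{\mu}{m_{\alpha}}\Bigr\}.
\]
The ratios $m_{j}/m_{j-1}$ are non-increasing, so $m_{|\alpha|}\le m_{\alpha}\le m_{\max_{i}\alpha_{i}}$. Hence
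\begin{equation}\label{eq:boxes}
\{\alpha\colon\max_{i}\alpha_{i}\le(n-1)/d\}\subset\Lambda\subset\{0,\dots,n-1\}^{d},
\end{equation}
where the first inclusion requires $\mu<1$.

The inequality $m_{j+1}\le m_{j}/2$ has three consequences. First, multiplying $\mu$ by a constant changes $n(\mu)$ by a bounded amount. Second, the sum of $\chi_{\alpha}$ along any line parallel to a coordinate axis is at most $4$. Third, $m_{\alpha}/\mu\le2^{-t}$ if $\max_{i}\alpha_{i}=n+t$ with $t\ge0$, and there are at most $d(n+t+1)^{d-1}$ such indices. Summing separately inside and outside of $\{0,\dots,n-1\}^{d}$, we obtain for fixed $q\ge0$ that
\begin{equation}\label{eq:sums}
\sum_{\alpha}\min\Bigl\{1,\frac{m_{\alpha}}{\mu}\Bigr\}(1+|\alpha|)^{q}\lesssim n^{q+d},\qquad\sum_{\alpha}\chi_{\alpha}(1+|\alpha|)^{q}\lesssim n^{q+d-1}.
\end{equation}
By \eqref{eq:Leg}, the choice $q=d$ covers $\|e_{\alpha}\|_{\infty}^{2}$, and $q=d+4$ covers $\|\nabla e_{\alpha}\|_{\infty}^{2}$.

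The following auxiliary lemma carries the argument of \cite{DP} as far as it goes.

\begin{lem}[Eigenvalues and sums of eigenfunctions]\label{lem:sums}
Let $m_{(1)}\ge m_{(2)}\ge\dots$ be the decreasing rearrangement of $(m_{\alpha})$. Then
\begin{equation}\label{eq:eigs}
\mu_{\ell}\asymp m_{(\ell)},\qquad n(\mu_{\ell})\asymp\ell^{1/d},\qquad\ln(\mu_{1}/\mu_{\ell})\lesssim\ell^{1/d}\ln(2\ell).
\end{equation}
Moreover,
\begin{equation}\label{eq:Christoffel}
\sup_{x\in Q}\sum_{h\le\ell}f_{h}(x)^{2}\lesssim\ell^{2}\quad\text{for all }\ell,\qquad\sum_{h\le\ell}f_{h}(\one)^{2}\gtrsim\ell^{2}\quad\text{for all large }\ell.
\end{equation}
\end{lem}

\begin{proof}
The min--max principle for the quotient $\int f^{2}w/\|f\|_{\F}^{2}$ and Proposition~\ref{prop:norm} give $\mu_{\ell}\asymp m_{(\ell)}$. Take $\mu=m_{(\ell)}$. Then $\Lambda$ has fewer than $\ell$ elements, while $m_{\alpha}\ge\mu$ forces $\max_{i}\alpha_{i}\le n$. With \eqref{eq:boxes} we get $(n/d)^{d}\le\ell\le(n+1)^{d}$. This proves the second relation, and the third follows from $\mu_{\ell}\ge m_{n(\mu_{\ell})}$.

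For $\lambda>0$, Proposition~\ref{prop:norm} shows that
\[
\mathcal{N}_{x}(\lambda)\coloneqq\sum_{h}\frac{\mu_{h}}{\mu_{h}+\lambda}f_{h}(x)^{2}=\sup_{0\ne f\in\F}\frac{f(x)^{2}}{\int f^{2}w+\lambda\|f\|_{\F}^{2}}\asymp\sum_{\alpha}\frac{m_{\alpha}}{m_{\alpha}+\lambda}e_{\alpha}(x)^{2}.
\]
Thus $\mathcal{N}_{x}(\lambda)\lesssim n(\lambda)^{2d}$ by \eqref{eq:sums}, and $\mathcal{N}_{\one}(\lambda)\gtrsim n(\lambda)^{2d}$ for $\lambda<1$ by \eqref{eq:boxes} and \eqref{eq:Leg}. For $M\ge1$, a termwise comparison gives
\[
\mathcal{N}_{x}(M\mu_{\ell})-\frac{2}{M}\mathcal{N}_{x}(\mu_{\ell})\le\sum_{h\le\ell}f_{h}(x)^{2}\le2\mathcal{N}_{x}(\mu_{\ell}).
\]
The upper bound follows. For the lower bound fix a large $M$ and note that $n(M\mu_{\ell})\ge n(\mu_{\ell})/2$ for large $\ell$.
\end{proof}

\subsection{A weighted estimate at the vertex}

For a level $\mu>0$ consider
\[
A_{w}\coloneqq\mu K^{-1}-w\qquad\text{on}\qquad\D\coloneqq K(L^{2})\subset\F.
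\]
This operator is self-adjoint in $L^{2}$ with compact resolvent, and $A_{w}f=0$ means $K(wf)=\mu f$. We write $\|f\|_{A}\coloneqq\|f\|+\|A_{w}f\|$. The estimates below are stated for all $f\in\D$, because we apply them to approximate eigenfunctions as well.

\begin{prop}[Decomposition]\label{prop:dec}
Let $w_{0}\in[w_{-},w_{+}]$ be a constant and let $0<a<\frac12$. Every $f\in\D$ satisfies
\begin{equation}\label{eq:dec}
f=\Pi_{\Lambda}\Bigl(\Bigl(1-\frac{w}{w_{0}}\Bigr)f-\frac{A_{w}f}{w_{0}}\Bigr)+R,\qquad\|R\|_{(a)}\lesssim\|f\|_{A},\quad\|R\|_{\infty}\lesssim n^{d-1/2}\|f\|_{A}.
\end{equation}
In addition,
\begin{equation}\label{eq:grad}
\|\nabla f\|_{\infty}\lesssim n^{d+2}\|f\|_{A}.
\end{equation}
\end{prop}

\begin{proof}
Put $g\coloneqq\mu K^{-1}f=wf+A_{w}f$. The identity in \eqref{eq:dec} holds with
\[
R\coloneqq(I-\Pi_{\Lambda})f+w_{0}^{-1}\Pi_{\Lambda}g.
\]
By \eqref{eq:repro}, $\langle g,h\rangle=\mu\langle f,h\rangle_{\F}$ for all $h\in\F$. The choice $h=f$ gives $\mu\|f\|_{\F}^{2}\lesssim\|f\|_{A}^{2}$, and then $|\langle g,h\rangle|\lesssim\sqrt{\mu}\,\|f\|_{A}\|h\|_{\F}$. By Proposition~\ref{prop:norm} and duality, these two bounds say that
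\begin{equation}\label{eq:coef}
\sum_{\alpha}\frac{\mu}{m_{\alpha}}\hat f_{\alpha}^{2}\lesssim\|f\|_{A}^{2}\qquad\text{and}\qquad\sum_{\alpha}\frac{m_{\alpha}}{\mu}\hat g_{\alpha}^{2}\lesssim\|f\|_{A}^{2}.
\end{equation}
Using the first outside of $\Lambda$ and the second on $\Lambda$, we find $\sum_{\alpha}\hat R_{\alpha}^{2}/\chi_{\alpha}\lesssim\|f\|_{A}^{2}$. The Cauchy--Schwarz inequality and the second sum in \eqref{eq:sums} give the bound for $\|R\|_{\infty}$.

Since $a<\frac12$, the integrals $\int e_{j}^{2}(1-x)^{-a}$ are bounded uniformly in $j$ by \eqref{eq:Leg}. Parseval's identity in $x'$ and the triangle inequality in $x_{1}$ yield
\[
\|R\|_{(a)}^{2}\le\int\frac{R^{2}}{(1-x_{1})^{a}}\lesssim\sum_{\alpha'}\Bigl(\sum_{\alpha_{1}}|\hat R_{\alpha}|\Bigr)^{2}\le\sum_{\alpha'}\Bigl(\sum_{\alpha_{1}}\chi_{\alpha}\Bigr)\sum_{\alpha_{1}}\frac{\hat R_{\alpha}^{2}}{\chi_{\alpha}}\le4\sum_{\alpha}\frac{\hat R_{\alpha}^{2}}{\chi_{\alpha}}.
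\]
Finally, \eqref{eq:coef} implies $\sum_{\alpha}\max\{1,\mu/m_{\alpha}\}\hat f_{\alpha}^{2}\lesssim\|f\|_{A}^{2}$. Together with the first sum in \eqref{eq:sums} for $q=d+4$, this gives \eqref{eq:grad}.
\end{proof}

If $w$ oscillates little near the vertex, the term $(1-w/w_{0})f$ can be absorbed. This step is modeled on the argument of Bernstein and Nazarov in \cite[Section~2]{Denisov}.

\begin{thm}[Weighted estimate]\label{thm:weighted}
Let $0<a<\frac12$, $\vartheta<1/B_{a}$ and $w_{0}\in[w_{-},w_{+}]$. Suppose that $|w/w_{0}-1|\le\vartheta$ on a neighborhood $U$ of $\one$ in $Q$. Then
\begin{equation}\label{eq:weighted}
\|f\|_{(a)}+n^{a-d}\max_{Q_{+}}|f|\le C_{1}\bigl(\|f\|+\|A_{w}f\|_{(a)}\bigr)
\end{equation}
for all $\mu>0$ and $f\in\D$. The constant $C_{1}$ depends only on $d$, $\tau$, $w_{\pm}$, $a$, $\vartheta$ and $U$.
\end{thm}

\begin{proof}
Put $Z\coloneqq\|f\|+\|A_{w}f\|_{(a)}$, so that $\|f\|_{A}\lesssim Z$. Let $h$ be the argument of $\Pi_{\Lambda}$ in \eqref{eq:dec}. As $\omega_{a}$ is bounded below outside of $U$, we have $\|h\|_{(a)}\le\vartheta\|f\|_{(a)}+CZ$. Now \eqref{eq:dec} and \eqref{eq:Pi1} give
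\[
\|f\|_{(a)}\le B_{a}\vartheta\|f\|_{(a)}+C'Z.
\]
The left side is finite because $f$ is bounded. Hence $\|f\|_{(a)}\lesssim Z$, and then $\|h\|_{(a)}\lesssim Z$. The bound on $Q_{+}$ follows from \eqref{eq:Pi2} and the bound for $\|R\|_{\infty}$.
\end{proof}

\subsection{From approximate to exact eigenfunctions}

To remove a residual $r=A_{w}u$ one would like to add $r/u$ to the weight. This fails near the zeros of $u$. We therefore first add a multiple of the residual to $u$, chosen so that little of the residual lies where the new function is small. The Lipschitz function
\[
\Psi(y,z)\coloneqq\frac{yz}{1+y^{2}+z^{2}},\qquad|\Psi|\le\tfrac12,
\]
provides a regularized quotient.

\begin{lem}[Correction step]\label{lem:step}
Let $\eta,\rho>0$ and $u\in\D$ with $\|A_{w}u\|\le\rho$. Let $E$ be the span of the eigenvectors of $A_{w}$ with eigenvalues in $[-\eta/200,\eta/200]$, and let $r$ be the orthogonal projection of $A_{w}u$ onto $E$. Then there are $u'\in\D$ and $r'\in E$ with
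\[
\|u'-u\|\le250\rho/\eta,\qquad A_{w}u'=r+r',\qquad\|r'\|\le\rho/4,
\]
such that $V\coloneqq\eta\,\Psi(8\eta u'/\rho,\,8r/\rho)$ satisfies $|r-Vu'|\le|r|$ pointwise and $\|r-Vu'\|\le\rho/4$. In particular, $|V|\le\eta/2$ and $\|(A_{w}-V)u'\|\le\rho/2$.
\end{lem}

\begin{proof}
By the spectral theorem there is $z\in\D$ with $A_{w}z=A_{w}u-r$ and $\|z\|\le200\rho/\eta$. For $0\le t\le50/\eta$ put $u_{t}\coloneqq u-z+tr$. Then $A_{w}u_{t}=r+tA_{w}r$, where $tA_{w}r\in E$ and $\|tA_{w}r\|\le\rho/4$. So every $u_{t}$ has the three displayed properties.

Let $V_{t}$ be the function $V$ for $u'=u_{t}$, and put $b\coloneqq\rho/8$. Then
\[
r-V_{t}u_{t}=r\,\frac{r^{2}+b^{2}}{\eta^{2}u_{t}^{2}+r^{2}+b^{2}},
\]
which is at most $|r|$ in absolute value. At a point with $|r|>b$ the fraction is at most $2/(2+y^{2})$, where $y\coloneqq\eta u_{t}/r$ is an affine function of $t$ with slope $\eta$. At such a point the mean of $(r-V_{t}u_{t})^{2}$ over $t\in[0,50/\eta]$ is at most
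\[
\frac{r^{2}}{50}\int_{\mathbb{R}}\frac{4\,dy}{(2+y^{2})^{2}}=\frac{\pi}{50\sqrt{2}}\,r^{2}.
\]
At all other points $(r-V_{t}u_{t})^{2}\le b^{2}$. By Fubini's theorem some $t$ satisfies
\[
\|r-V_{t}u_{t}\|^{2}\le\Bigl(\frac{\pi}{50\sqrt{2}}+\frac{1}{64}\Bigr)\rho^{2}\le\frac{\rho^{2}}{16}.
\]
We take $u'\coloneqq u_{t}$ and $r'\coloneqq tA_{w}r$ for this $t$.
\end{proof}

We now iterate the correction and control the value at the vertex by Theorem~\ref{thm:weighted}. Here $C^{s}$ is the Banach space of H\"older continuous functions of order $s$.

\begin{thm}[Creation of a large eigenfunction]\label{thm:create}
Let $w$ be a continuous weight, $0<\eps\le\frac16$ and $s\coloneqq\eps/(d+4)$. For every sufficiently large $\ell$ there is $V\in C^{s}$ with $\|V\|_{C^{s}}\lesssim\ell^{-s/d}$ such that the weight $w+V$ has a normalized eigenfunction $f$ with
\[
f(\one)\ge\ell^{\,1-\frac{1}{2d}-\frac{4\eps}{d}}.
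\]
Its eigenvalue $\mu$ satisfies $n(\mu)\asymp\ell^{1/d}$.
\end{thm}

\begin{proof}
Put $\nu\coloneqq\ell^{1/d}$, $a\coloneqq\frac12-\eps$, $\eta\coloneqq\nu^{-\eps}$ and $\delta\coloneqq\nu^{-6\eps}$. Constants may depend on $w$ and $\eps$, and $\ell$ is large throughout. As $w$ is continuous, \eqref{eq:weighted} holds with one constant $C_{1}$ for all weights $\tilde w$ with $\|\tilde w-w\|_{\infty}\le2\eta$.

For a finite dimensional space $E\subset\D$ let $M(E)$ be the smallest constant with $\|g\|_{(a)}\le M(E)\|g\|$ on $E$. It is finite. By absorption in \eqref{eq:weighted},
\begin{equation}\label{eq:absorb}
\|A_{\tilde w}g\|_{(a)}\le\frac{M(E)}{2C_{1}}\|g\|\ \text{ for all }g\in E\qquad\text{implies}\qquad M(E)\le2C_{1}.
\end{equation}

\emph{The initial function.} By \eqref{eq:Christoffel} there is $c>0$ with $\sum_{c\ell<h\le\ell}f_{h}(\one)^{2}\gtrsim\ell^{2}$. By \eqref{eq:eigs}, the corresponding eigenvalues are covered by $\mathcal{O}(\delta^{-1}\nu\ln\nu)$ intervals of the form $[\mu,(1+\delta)\mu]$. So there are a level $\mu$ and a set $J$ of indices in $(c\ell,\ell]$ with
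\[
\mu\le\mu_{h}\le(1+\delta)\mu\quad\text{for }h\in J,\qquad Y^{2}\coloneqq\sum_{h\in J}f_{h}(\one)^{2}\gtrsim\frac{\nu^{2d-1-6\eps}}{\ln\nu}.
\]
We fix this level. It satisfies $n(\mu)\asymp\nu$. The function $u_{0}\coloneqq Y^{-1}\sum_{h\in J}f_{h}(\one)f_{h}$ has $\int u_{0}^{2}w=1$ and $u_{0}(\one)=Y$.

Let $E_{J}\coloneqq\operatorname{span}\{f_{h}\colon h\in J\}$. Since $A_{w}f_{h}=(\mu/\mu_{h}-1)wf_{h}$, every $g\in E_{J}$ satisfies $A_{w}g=w\tilde g$ with $\tilde g\in E_{J}$ and $\|\tilde g\|\lesssim\delta\|g\|$. Thus $\|A_{w}g\|_{(a)}\lesssim\delta M(E_{J})\|g\|$, and \eqref{eq:absorb} applies. Consequently $\|A_{w}u_{0}\|_{(a)}\lesssim\delta$. We choose $\rho_{0}\asymp\delta$ with $\|A_{w}u_{0}\|\le\rho_{0}$.

\emph{The iteration.} Put $\rho_{j}\coloneqq2^{-j}\rho_{0}$, $\eta_{j}\coloneqq(\frac34)^{j}\eta$ and $w^{(0)}\coloneqq w$, and write $A_{j}\coloneqq A_{w^{(j)}}$. Given $u_{j}$ with $\|A_{j}u_{j}\|\le\rho_{j}$, apply Lemma~\ref{lem:step} with $\eta_{j}$ and $\rho_{j}$. Call the resulting objects $E_{j}$, $r_{j}$, $r_{j}'$, $V_{j}$ and $u_{j+1}$, and set $w^{(j+1)}\coloneqq w^{(j)}+V_{j}$. Then
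\begin{equation}\label{eq:iter}
\|A_{j+1}u_{j+1}\|\le\rho_{j+1},\qquad\sum_{j}\|V_{j}\|_{\infty}\le2\eta,\qquad\|u_{j+1}-u_{j}\|\lesssim\bigl(\tfrac23\bigr)^{j}\nu^{-5\eps}.
\end{equation}
Hence $V\coloneqq\sum_{j}V_{j}$ converges uniformly, and $u_{j}$ converges in $L^{2}$ to some $f$. We have $\mu u_{j}=K(w^{(j)}u_{j}+A_{j}u_{j})$, and $K$ is bounded from $L^{2}$ to $C(Q)$. So $u_{j}\to f$ uniformly and $K((w+V)f)=\mu f$. By \eqref{eq:iter}, $\int f^{2}(w+V)\to1$ as $\ell\to\infty$.

\emph{The value at the vertex.} The operator $A_{j}$ maps $E_{j}$ into itself with norm at most $\eta/200$. Thus $M(E_{j})\le2C_{1}$ by \eqref{eq:absorb}, and $\|r_{j}\|_{(a)}+\|r_{j}'\|_{(a)}\le3C_{1}\rho_{j}$. Lemma~\ref{lem:step} gives $|A_{j+1}u_{j+1}|\le|r_{j}|+|r_{j}'|$ pointwise. Together with the bound for $u_{0}$ we get $\|A_{j}u_{j}\|_{(a)}\lesssim\rho_{j}$, uniformly in $j\ge0$. Therefore
\[
\|A_{j}(u_{j+1}-u_{j})\|_{(a)}=\|r_{j}+r_{j}'-A_{j}u_{j}\|_{(a)}\lesssim\rho_{j}.
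\]
We apply \eqref{eq:weighted} to $u_{j+1}-u_{j}$ with the weight $w^{(j)}$ and sum over $j$. This gives
\[
|f(\one)-Y|\lesssim\nu^{d-a}\nu^{-5\eps}=\nu^{d-\frac12-4\eps},\qquad\text{whereas}\qquad Y\gtrsim\frac{\nu^{d-\frac12-3\eps}}{\sqrt{\ln\nu}}.
\]
So $f(\one)\ge2\nu^{d-\frac12-4\eps}$ for large $\ell$, and the asserted bound holds after normalizing $f$.

\emph{The H\"older norm.} By \eqref{eq:grad}, the gradients of $u_{j+1}$ and $r_{j}$ are $\mathcal{O}(\nu^{d+2})$, uniformly in $j$. Since $6\eps\le1$, the Lipschitz constant of $V_{j}$ is $\lesssim\eta_{j}\nu^{d+2}/\rho_{j}\lesssim\eta_{j}2^{j}\nu^{d+3}$. With $|V_{j}|\le\eta_{j}/2$ it follows that $\|V_{j}\|_{C^{s}}\lesssim\eta_{j}2^{js}\nu^{(d+3)s}$. As $\frac34\cdot2^{s}<1$, we conclude that $\|V\|_{C^{s}}\lesssim\nu^{-\eps+(d+3)s}=\nu^{-s}$.
\end{proof}

\section{Main results}\label{sec:Main}

We return to the eigenfunctions $\varphi_{\ell}=Gf_{\ell}$ of $L_{k}$, where $G\asymp1$. Unless a basis is specified, the statements hold for every orthonormal eigenbasis. The reflections $x_{i}\mapsto-x_{i}$ of $Q$ preserve the kernel and all hypotheses below. It is therefore enough to prove upper bounds on $Q_{+}$.

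\subsection{Bounded densities}

The first theorem has exactly the assumptions of \cite{DP}.

\begin{thm}[Sublinear growth]\label{thm:bounded}
Let $d\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_{0}>0$ such that, for every admissible density,
\[
\|\varphi_{\ell}\|_{\infty}\le C(d,\sigma,T)\,\ell^{\,1-\frac{c_{0}}{d\sqrt{T}}},\qquad\ell=1,2,\dots.
\]
\item[(b)] For every $\gamma\in(0,1)$ there are an admissible density and an orthonormal eigenbasis with
\[
\limsup_{\ell\to\infty}\ell^{-\gamma}\|\varphi_{\ell}\|_{\infty}=\infty.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $c_{0}\coloneqq1/(4B)$ and $a\coloneqq c_{0}/\sqrt{T}\le\frac14$. Lemma~\ref{lem:Ba} gives $B_{a}^{2}\le1+4/T$. Since $(1+4/T)(T-1)^{2}<(T+1)^{2}$, we can fix $\vartheta$ with $\frac{T-1}{T+1}<\vartheta<1/B_{a}$. Let $w_{0}\coloneqq G(\one)^{2}(p_{\min}+p_{\max})/2$. By continuity of $G$, we have $|w/w_{0}-1|\le\vartheta$ on a neighborhood of $\one$ which depends only on $d$, $\sigma$ and $T$. The bounds $w_{\pm}$ depend on the same parameters, as $1/T\le p\le T$. Now apply Theorem~\ref{thm:weighted} with $\mu=\mu_{\ell}$ and $f=f_{\ell}$, so that $A_{w}f=0$. With \eqref{eq:eigs} it yields
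\begin{equation}\label{eq:upper}
\max_{Q_{+}}|f_{\ell}|\lesssim n(\mu_{\ell})^{d-a}\lesssim\ell^{\,1-a/d}.
\end{equation}

(b) Let $d=1$ first. Proposition~\ref{prop:poly} in Appendix~\ref{app:poly} provides a weight $w$ whose orthonormal polynomials $\pi_{j}$ satisfy $\limsup_{j}j^{-\gamma}|\pi_{j}(1)|=\infty$. Expand $\pi_{j}=\sum_{h\ge0}b_{h}f_{h+1}$, where $b_{h}=\int\pi_{j}f_{h+1}w\in[-1,1]$. The series converges in $\F$ and thus pointwise.

We have $\|f_{h+1}\|_{\F}^{-2}=\mu_{h+1}\asymp m_{h}$, and $\|\pi_{j}\|_{\F}^{2}\lesssim1/m_{j}$ by Proposition~\ref{prop:norm}. Hence
\[
b_{h}^{2}=\mu_{h+1}^{2}\langle f_{h+1},\pi_{j}\rangle_{\F}^{2}\lesssim m_{h}/m_{j}.
\]
As $\pi_{j}$ is orthogonal to polynomials of lower degree, also
\[
b_{h}^{2}\lesssim\|(I-S_{j-1})f_{h+1}\|^{2}\lesssim m_{j}\|f_{h+1}\|_{\F}^{2}\lesssim m_{j}/m_{h}.
\]
For $j\ge2$ and $|h-j|\ge2$ these bounds give $|b_{h}|\lesssim j^{-1}2^{-|h-j|/2}$. Since $|f_{h+1}(1)|\lesssim h+1$ by \eqref{eq:Christoffel}, those terms contribute $\mathcal{O}(1)$ to $\pi_{j}(1)$. Therefore
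\[
|\pi_{j}(1)|\le|f_{j}(1)|+|f_{j+1}(1)|+|f_{j+2}(1)|+C,
\]
which proves the claim for $d=1$.

For general $d$ take the weight $\prod_{i}w(x_{i})$ and the product eigenbasis. It contains $\prod_{i}f_{\ell}(x_{i})$, with eigenvalue $\mu_{\ell}^{d}\gtrsim m_{d(\ell-1)}$. By \eqref{eq:eigs} the index of this function is $\mathcal{O}(\ell^{d})$, and its value at $\one$ is $f_{\ell}(1)^{d}$. The claim follows.
\end{proof}

\subsection{Continuous densities}

Continuity lowers the exponent to a value which does not depend on $T$. For the upper bound it is needed only at the $2^{d}$ vertices. Recall that a set is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{thm}[The exponent $1-\frac{1}{2d}$]\label{thm:continuous}
Let $d\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $p$ is admissible and continuous at the vertices, then $\|\varphi_{\ell}\|_{\infty}\lesssim\ell^{\,1-\frac{1}{2d}+\eps}$ for every $\eps>0$.
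\item[(b)] If moreover $|p(x)-p(v)|\lesssim|x-v|^{s}$ for some $s>0$ and all vertices $v$, then $\|\varphi_{\ell}\|_{\infty}\lesssim\ell^{\,1-\frac{1}{2d}}$.
\item[(c)] Among the positive continuous densities, with the uniform norm, those with
\[
\limsup_{\ell\to\infty}\frac{\ln\|\varphi_{\ell}\|_{\infty}}{\ln\ell}=1-\frac{1}{2d}
\]
form a residual, and hence dense, set.
\item[(d)] For every $\gamma<1-\frac{1}{2d}$ there is $s>0$ such that $\limsup_{\ell}\ell^{-\gamma}\|\varphi_{\ell}\|_{\infty}=\infty$ for a residual, and hence dense, set of positive densities in $C^{s}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) With $w_{0}=w(\one)$, the hypothesis of Theorem~\ref{thm:weighted} holds for every $a<\frac12$. So does \eqref{eq:upper}.

(b) We may assume $s\le\frac14$. Put $w_{0}\coloneqq w(\one)$ and $h\coloneqq(1-w/w_{0})f_{\ell}$. Then $h^{2}\lesssim|x-\one|^{2s}f_{\ell}^{2}$, and Theorem~\ref{thm:weighted} gives
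\[
\|h\|_{(\frac12+s)}\lesssim\|f_{\ell}\|_{(\frac12-s)}\lesssim1.
\]
By \eqref{eq:dec}, $f_{\ell}=\Pi_{\Lambda}h+R$ with $\|R\|_{\infty}\lesssim n^{d-1/2}$. By \eqref{eq:Pi2} with $a=\frac12+s$, the function $\Pi_{\Lambda}h$ satisfies the same bound on $Q_{+}$. It remains to use $n\asymp\ell^{1/d}$.

(c) and (d). Fix $\gamma<1-\frac{1}{2d}$. Choose $\eps\in(0,\frac16]$ with $\gamma<1-\frac{1}{2d}-\frac{4\eps}{d}$, and put $s\coloneqq\eps/(d+4)$. Let $\mathcal{P}$ be the set of positive densities in $C(Q)$ or in $C^{s}$. It is an open subset of a closed affine hyperplane, and thus a Baire space. For $j\in\mathbb{N}$ let
\[
\mathcal{U}_{\gamma,j}\coloneqq\{p\in\mathcal{P}\colon\text{for some }\ell\ge j\text{ the eigenvalue }\mu_{\ell}\text{ is simple and }\|\varphi_{\ell}\|_{\infty}>j\ell^{\gamma}\}.
\]
The operator $K_{w}$ on $\F$ depends continuously on $w$ in operator norm. Hence so do its eigenvalues and the eigenprojections of its simple eigenvalues. This shows that $\mathcal{U}_{\gamma,j}$ is open.

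To see that it is dense, let $p\in\mathcal{P}$ and apply Theorem~\ref{thm:create} to $w=pG^{2}$ with a large $\ell$. By Lemma~\ref{lem:simple} in Appendix~\ref{app:simple}, a further, arbitrarily small perturbation makes the eigenvalue simple and changes the eigenpair arbitrarily little. The index of this eigenvalue is $\asymp\ell$ by \eqref{eq:eigs}. Divide the new weight by $G^{2}$ and normalize it to a density. As $\ell\to\infty$, the normalizing factor tends to $1$ and the density tends to $p$ in $\mathcal{P}$. By the choice of $\eps$ it belongs to $\mathcal{U}_{\gamma,j}$ for large $\ell$.

The set $\bigcap_{j}\mathcal{U}_{\gamma,j}$ proves (d). For (c) we also intersect over all rational $\gamma<1-\frac{1}{2d}$ and use (a).
\end{proof}

\subsection{Product densities}

For $p(x)=\prod_{i}p_{i}(x_{i})$, the products of the univariate eigenfunctions form an eigenbasis. We order this \emph{product basis} by decreasing eigenvalues and break ties lexicographically.

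\begin{thm}[Square root growth]\label{thm:product}
Every admissible density satisfies $\max_{h\le\ell}\|\varphi_{h}\|_{\infty}\gtrsim\sqrt{\ell}$. If $p$ is uniform, or more generally a product of positive H\"older continuous densities, then the product basis satisfies
\[
\max_{h\le\ell}\|\varphi_{h}\|_{\infty}\asymp\sqrt{\ell}.
\]
\end{thm}

\begin{proof}
The lower bound follows from \eqref{eq:Christoffel} for large $\ell$, and from $\|\varphi_{1}\|_{\infty}\ge1$ otherwise. By Theorem~\ref{thm:continuous}(b) with $d=1$, the product with univariate indices $\ell_{1},\dots,\ell_{d}$ is bounded by $C(\ell_{1}\cdots\ell_{d})^{1/2}$. All products with componentwise smaller indices precede it, so its index is at least $\ell_{1}\cdots\ell_{d}$.
\end{proof}

\begin{rem}
For $d=1$ the exponents in Theorems~\ref{thm:continuous} and~\ref{thm:product} coincide. For $d\ge2$ many eigenvalues are almost equal, and a small perturbation of the uniform density can combine the corresponding eigenfunctions into a much larger one. On the square the exponent jumps from $\frac12$ to $\frac34$.
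\end{rem}

\subsection{Interpolation inequality}

For $f=\sum_{\ell}c_{\ell}\varphi_{\ell}$ let $\|f\|_{L^{2}}^{2}\coloneqq\sum_{\ell}c_{\ell}^{2}$ and $\|f\|_{s}^{2}\coloneqq\sum_{\ell}\ell^{2s}c_{\ell}^{2}$. From their quadratic bound, Dommel and Pichler \cite[Section~4.2]{DP} derive an interpolation inequality with the exponent $3/s$ for $s>3$. Lemma~\ref{lem:sums} already gives its sharp form.

\begin{prop}[Interpolation with the optimal exponent]
For every admissible density and every $s>1$,
\[
\|f\|_{\infty}\lesssim\|f\|_{s}^{1/s}\,\|f\|_{L^{2}}^{1-1/s}.
\]
The inequality fails if $1/s$ is replaced by a smaller exponent.
\end{prop}

\begin{proof}
By \eqref{eq:Christoffel} and summation over dyadic blocks, $\sum_{\ell>L}\ell^{-2s}\varphi_{\ell}(x)^{2}\lesssim L^{2-2s}$. Splitting the series of $f$ at $L$ gives $|f(x)|\lesssim L\|f\|_{L^{2}}+L^{1-s}\|f\|_{s}$. Choose $L=\lceil(\|f\|_{s}/\|f\|_{L^{2}})^{1/s}\rceil$.

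For the optimality take $f=\sum_{h\le\ell}\varphi_{h}(\one)\varphi_{h}$. Then $\|f\|_{s}\le\ell^{s}\|f\|_{L^{2}}$, while $f(\one)=\|f\|_{L^{2}}^{2}\gtrsim\ell\,\|f\|_{L^{2}}$ by \eqref{eq:Christoffel}.
\end{proof}

\section{Summary}\label{sec:Summary}

The eigenfunctions of the Gaussian kernel on the cube grow sublinearly for every density bounded above and below, and the supremum of their growth exponents over these densities is $1$. Over continuous densities the maximum is $1-\frac{1}{2d}$, and this is also the generic value. The product basis of the uniform density has the smallest possible order, $\sqrt{\ell}$.

We have not determined the best exponent for a prescribed ratio $T$. For $d\ge2$ the best exponent for densities of prescribed smoothness also remains open. It lies between $\frac12$ and $1-\frac{1}{2d}$.

\appendix

\section{Moments of the projection kernel}\label{app:moment}

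We use the bound for Jacobi polynomials in \cite[Theorem~7.32.2]{Szego}. For $\alpha,\beta\ge-\frac12$ and $N\ge1$ it gives
\begin{equation}\label{eq:Jacobi}
N\,P_{N}^{(\alpha,\beta)}(y)^{2}\lesssim(1-y)^{-\alpha-1/2}(1+y)^{-\beta-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The case $N=0$ is trivial. Let $N\ge1$ and $t\coloneqq2\max\{1-x,N^{-2}\}\le2$. By \eqref{eq:Leg}, $\int S_{N}(x,y)^{2}\,dy=S_{N}(x,x)\lesssim Nt^{-1/2}$. The region $1-y\le t$ thus contributes at most $CNt^{a-1/2}\lesssim N^{2-2a_{*}}$.

Let $P_{N}=P_{N}^{(0,0)}$ and $D_{N}(y)\coloneqq P_{N}(y)-P_{N+1}(y)=(1-y)P_{N}^{(1,0)}(y)$. The Christoffel--Darboux formula reads
\[
S_{N}(x,y)=(N+1)\frac{P_{N}(x)D_{N}(y)-D_{N}(x)P_{N}(y)}{x-y}.
\]
By \eqref{eq:Jacobi},
\[
NP_{N}(y)^{2}\lesssim(1-y)^{-1/2}(1+y)^{-1/2},\qquad ND_{N}(y)^{2}\lesssim(1-y)^{1/2}(1+y)^{-1/2}.
\]
With $|P_{N}|\le1$ and $x\ge0$ we get $NP_{N}(x)^{2}\lesssim t^{-1/2}$ and $ND_{N}(x)^{2}\lesssim t^{1/2}$. If $1-y>t$, then $x-y\ge(1-y)/2$, and so
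\[
S_{N}(x,y)^{2}(1-y)^{a}\lesssim t^{-1/2}(1-y)^{a-3/2}(1+y)^{-1/2}.
\]
The integral over this region is at most $Ct^{a_{*}-1}\lesssim N^{2-2a_{*}}$.
\end{proof}

\section{Equivalence of norms}\label{app:norm}

We show that the change between the monomial basis and the rescaled Legendre basis is bounded in both directions. We write $(b)_{i}\coloneqq b(b+1)\cdots(b+i-1)$.

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $d=1$. The leading coefficient of $e_{j}$ is $\kappa_{j}=\sqrt{2j+1}\,2^{-j}\binom{2j}{j}\asymp2^{j}$. Hence $\tilde m_{j}\coloneqq\tau^{j}/(j!\,\kappa_{j}^{2})\asymp m_{j}$.

The zeros of $e_{j}$ are symmetric and lie in $(-1,1)$. So the coefficient of $x^{j-2i}$ is at most $\kappa_{j}\binom{\lfloor j/2\rfloor}{i}$ in absolute value. Thus $\tilde m_{j}^{1/2}e_{j}=\sum_{i\le j/2}u_{j,i}\,\xi_{j-2i}$ with
\begin{equation}\label{eq:u}
|u_{j,i}|\le\tau^{i}\binom{\lfloor j/2\rfloor}{i}\sqrt{\frac{(j-2i)!}{j!}}\le\frac{\tau^{i}}{2^{i}\,i!}\prod_{t=0}^{i-1}\sqrt{\frac{j-2t}{j-2t-1}}\le\frac{\tau^{i}}{i!}.
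\end{equation}

Conversely, Rodrigues' formula gives $\langle f,e_{j}\rangle=(j!\,\kappa_{j})^{-1}\int f^{(j)}\,d\nu_{j}$, where $\nu_{j}$ is the probability measure proportional to $(1-x^{2})^{j}\,dx$. Its moments are $\int x^{2i}\,d\nu_{j}=(\frac12)_{i}/(j+\frac32)_{i}$. So $\langle\xi_{h},e_{j}\rangle$ vanishes unless $h=j+2i$ with $i\ge0$, and
\begin{equation}\label{eq:v}
0\le\tilde m_{j}^{-1/2}\langle\xi_{j+2i},e_{j}\rangle=\frac{\tau^{i}}{4^{i}\,i!}\cdot\frac{\sqrt{(j+1)_{2i}}}{(j+\frac32)_{i}}\le\frac{\tau^{i}}{i!}.
\end{equation}
Here we used $(j+1+2t)(j+2+2t)\le4(j+\frac32+t)^{2}$.

The norm of a matrix on $\ell^{2}$ is at most the sum of the suprema of its diagonals. The matrices in \eqref{eq:u} and \eqref{eq:v} therefore have norm at most $e^{\tau}$, and their $d$-fold tensor powers have norm at most $e^{d\tau}$. With $\tilde m_{\alpha}\coloneqq\prod_{i}\tilde m_{\alpha_{i}}$ this means
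\[
e^{-2d\tau}\|f\|_{\F}^{2}\le\sum_{\alpha}\frac{\hat f_{\alpha}^{2}}{\tilde m_{\alpha}}\le e^{2d\tau}\|f\|_{\F}^{2}
\]
for all polynomials $f$. Both norms define complete spaces which embed continuously in $L^{2}$ and in which the polynomials are dense. So the two spaces agree.
\end{proof}

\section{Orthonormal polynomials of almost linear growth}\label{app:poly}

This appendix constructs the weight for Theorem~\ref{thm:bounded}(b). We first treat a single degree and then glue infinitely many degrees together. Constants depend only on the parameter $\beta$ below.

\begin{lem}[A single degree]\label{lem:single}
Let $0<\beta<\frac12$. There is $T_{\beta}\ge1$ such that for every $n\ge3$ there are a polynomial $q$ of degree $n$ and a weight $1\le w_{n}\le T_{\beta}$ on $[-1,1]$ with
\[
\|q\|\lesssim1,\qquad|q(1)|\gtrsim n^{2\beta},\qquad\int qg\,w_{n}=0\quad\text{for all polynomials }g\text{ with }\deg g\le n-2.
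\]
\end{lem}

\begin{proof}
Put $\theta_{j}^{\pm}\coloneqq(j-\frac12\pm\beta)\pi/n$ and $q_{\pm}(z)\coloneqq2^{n}\prod_{j=1}^{n}(z-\cos\theta_{j}^{\pm})$. The intervals $[\theta_{j}^{-},\theta_{j}^{+}]$ are disjoint and contained in $(0,\pi)$. We take $q\coloneqq q_{+}$.

\emph{The size of $q_{\pm}$.} We have $2|\cos\theta-\cos t|=|2\sin\frac{\theta-t}{2}|\,|2\sin\frac{\theta+t}{2}|$. The $2n$ points $\theta_{j}^{\pm}$ and $-\theta_{j}^{\mp}$ are equally spaced modulo $2\pi$. The product of $|2\sin\frac{\theta-t}{2}|$ over these points $t$ equals $2|\cos(n\theta\mp\pi\beta)|$. For $0\le\theta\le\pi$ we get
\begin{equation}\label{eq:qpm}
|q_{\pm}(\cos\theta)|=2|\cos(n\theta\mp\pi\beta)|\,\Gamma(\theta)^{\pm1},\qquad\Gamma(\theta)\coloneqq\prod_{j=1}^{n}\frac{\sin\frac12(\theta+\theta_{j}^{+})}{\sin\frac12(\theta+\theta_{j}^{-})}.
\end{equation}
Let $\psi$ be the indicator function of $\bigcup_{j}[\theta_{j}^{-},\theta_{j}^{+}]$ and $I\coloneqq[\theta_{1}^{-},\pi-\theta_{1}^{-}]$. Then $\ln\Gamma(\theta)=\frac12\int_{I}\psi(t)\cot\frac{\theta+t}{2}\,dt$. On $I$ the function $\psi-2\beta$ has a primitive bounded by $\pi/n$, and the cotangent is monotone and $\mathcal{O}(n)$. By integration by parts, replacing $\psi$ by $2\beta$ changes the integral by $\mathcal{O}(1)$. Hence
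\begin{equation}\label{eq:Gamma}
\Gamma(\theta)\asymp\Bigl(\frac{\sin\frac12(\pi-\theta+\theta_{1}^{-})}{\sin\frac12(\theta+\theta_{1}^{-})}\Bigr)^{2\beta}\asymp\Bigl(\frac{\pi-\theta+1/n}{\theta+1/n}\Bigr)^{2\beta}.
\end{equation}
It follows that $|q(1)|\asymp n^{2\beta}$ and $\|q\|^{2}\lesssim\int_{0}^{\pi}\theta^{1-4\beta}\,d\theta\lesssim1$.

\emph{A preliminary weight.} On $\mathbb{C}\setminus[-1,1]$ define
\[
H(z)\coloneqq\Bigl(\frac{z-1}{z+1}\Bigr)^{2\beta}\qquad\text{and}\qquad\Phi\coloneqq q_{-}+Hq_{+},
\]
with the principal power. For $\operatorname{Im}z>0$ the argument of $q_{-}/q_{+}$ is the total angle under which the disjoint intervals $[\cos\theta_{j}^{+},\cos\theta_{j}^{-}]$ are seen from $z$. It lies in $(0,\pi)$, and so does the argument of $H$. Both functions are positive on $\mathbb{R}\setminus[-1,1]$. Since $\Phi(\bar z)=\overline{\Phi(z)}$, the function $\Phi$ has no zeros.

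At $x=\cos\theta\in(-1,1)$ the boundary value of $H$ from above is $e^{2\pi i\beta}\tan^{4\beta}(\theta/2)$. As $|\cos2\pi\beta|<1$ and $q_{\pm}$ have no common zero,
\begin{equation}\label{eq:Phi}
|\Phi|^{2}\asymp q_{-}^{2}+|H|^{2}q_{+}^{2}>0\qquad\text{on }(-1,1).
\end{equation}
Moreover, $\Phi\to q_{-}(1)\ne0$ at $z=1$ and $\Phi\to\infty$ at $z=-1$, so $1/\Phi$ is bounded. For $\deg g\le n-2$ we have $g/\Phi=\mathcal{O}(z^{-2})$ at infinity, and its integral around $[-1,1]$ vanishes. We shrink the contour to the interval, where $\operatorname{Im}(1/\Phi)=-\sin(2\pi\beta)\,q\,|H|/|\Phi|^{2}$ from above. This yields
\begin{equation}\label{eq:orth}
\int qg\,\varrho=0,\qquad\varrho\coloneqq|H|/|\Phi|^{2}.
\end{equation}

With $\zeta\coloneqq|H|\Gamma^{2}$, the relations \eqref{eq:qpm} and \eqref{eq:Phi} give
\[
1/\varrho\asymp\zeta^{-1}\cos^{2}(n\theta+\pi\beta)+\zeta\cos^{2}(n\theta-\pi\beta).
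\]
Let $b\coloneqq\min\{\frac14,\frac{\pi}{2}(\frac12-\beta)\}$. If $b/n\le\theta\le\pi-b/n$, then $\zeta\asymp1$ by \eqref{eq:Gamma}. The two squared cosines add up to at least $1-|\cos2\pi\beta|$, so $\varrho\asymp1$ there. For the remaining $\theta$ both squared cosines are bounded below, so $\varrho\lesssim1$. These remaining points form a set $X\subset[-1,1]$ of normalized measure at most $b^{2}/(2n^{2})$.

\emph{A weight bounded below.} Let $h=qg$ with $\deg g\le n-2$. Since $\deg h<2n$, \eqref{eq:Leg} gives $\|h\|_{\infty}^{2}\le4n^{2}\|h\|^{2}\le4n^{2}\|h\|_{\infty}\int|h|$. Hence $\int_{X}|h|\le2b^{2}\int|h|\le\frac18\int|h|$. By \eqref{eq:orth}, the positive and negative parts of $h$ satisfy
\[
\int h^{-}\le\int|h|\lesssim\int|h|\varrho=2\int h^{+}\varrho\lesssim\int h^{+}.
\]
So there is $T_{\beta}\ge1$ with $\int h^{-}\le T_{\beta}\int h^{+}$ for all such $h$ and all $n$.

The functionals $g\mapsto\int qg\,w$ with $1\le w\le T_{\beta}$ form a convex set in a finite dimensional space. It is compact, as the image of a weak-$*$ compact set. If it did not contain zero, there would be $g$ with $\int qg\,w<0$ for all these $w$. This is false for the weight which equals $T_{\beta}$ where $qg>0$ and $1$ elsewhere. So the set contains zero, which gives $w_{n}$.
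\end{proof}

Only the values of $w_{n}$ near the endpoint matter. This is a form of the localization principle in \cite{ADT,Denisov}, and we include its short proof.

\begin{prop}[One weight for infinitely many degrees]\label{prop:poly}
For every $\gamma\in(0,1)$ there is a weight on $[-1,1]$, bounded above and below by positive constants, whose orthonormal polynomials satisfy $\limsup_{j}j^{-\gamma}|\pi_{j}(1)|=\infty$.
\end{prop}

\begin{proof}
Fix $\beta$ with $\gamma<2\beta<1$, and let $q$ and $w_{n}$ be as in Lemma~\ref{lem:single}. Let $0<\delta\le1$, and let $1\le w\le T_{\beta}$ be any weight which agrees with $w_{n}$ on $[1-\delta,1]$. Expand $q=\sum_{j\le n}c_{j}\pi_{j}$ in the orthonormal polynomials of $w$, so that $|c_{j}|\lesssim1$. With $g\coloneqq\sum_{j\le n-2}\pi_{j}(1)\pi_{j}$ we have
\[
\sum_{j\le n-2}c_{j}\pi_{j}(1)=\int qg\,w=\int_{y<1-\delta}qg\,(w-w_{n}).
\]
By the Christoffel--Darboux formula,
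\[
(1-y)g(y)=a_{n-1}\bigl(\pi_{n-1}(1)\pi_{n-2}(y)-\pi_{n-2}(1)\pi_{n-1}(y)\bigr),
\]
where $a_{n-1}=\int y\,\pi_{n-1}\pi_{n-2}\,w\in(0,1]$. The last integral is therefore $\lesssim\delta^{-1}(|\pi_{n-1}(1)|+|\pi_{n-2}(1)|)$. Evaluating the expansion of $q$ at $1$, we obtain
\begin{equation}\label{eq:local}
\max_{n-2\le j\le n}|\pi_{j}(1)|\gtrsim\delta\,n^{2\beta}.
\end{equation}

Now start with the constant weight $1$ and $\delta_{1}\coloneqq1$. In step $i$ replace the current weight on $[1-\delta_{i},1]$ by $w_{n}$. By \eqref{eq:local}, we can take $n$ so large that $|\pi_{j}(1)|>i\,j^{\gamma}$ for some $j\ge i$. The value $\pi_{j}(1)$ depends continuously on finitely many moments of the weight. So there is $0<\delta_{i+1}\le\delta_{i}/2$ such that this inequality survives every change of the weight on $[1-\delta_{i+1},1]$ within the bounds $1$ and $T_{\beta}$. The weights stabilize at every point of $[-1,1)$, and their limit satisfies all these inequalities.
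\end{proof}

\section{Auxiliary lemma}\label{app:simple}

A large eigenfunction is stable under later perturbations if its eigenvalue is simple. To arrange this we use first order perturbation theory in the following form (cf.\ \cite[Sections~II.2.3, II.6 and VII.3]{Kato}). Let $H$ and $H'$ be compact and self-adjoint, and let $E$ be the eigenspace of $H$ for an eigenvalue $\mu\ne0$. Suppose that $u\in E$ belongs to a simple eigenvalue of the compression of $H'$ to $E$. Then, for small $\eps\ne0$, the operator $H+\eps H'$ has a simple eigenvalue tending to $\mu$, with an eigenvector tending to $u$ as $\eps\to0$.

\begin{lem}[Splitting off a prescribed eigenfunction]\label{lem:simple}
Let $w$ be a weight and $K_{w}f=\mu f$ with $f\ne0$. For every $\delta>0$ there is a smooth function $W$ with $\|W\|_{C^{1}}<\delta$ such that $K_{w+W}$ has a simple eigenvalue $\tilde\mu$ with an eigenfunction $\tilde f$ satisfying $|\tilde\mu-\mu|+\|\tilde f-f\|_{\F}<\delta$.
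\end{lem}

\begin{proof}
Let $E$ be the eigenspace of $\mu$, and assume $\dim E\ge2$. For a smooth function $W$, the compression of $K_{W}$ to $E$ has the bilinear form $b_{W}(g,h)\coloneqq\int ghW$.

Choose an interior point $x$ with $f(x)\ne0$. If $W$ is a narrow bump of integral one at $x$, then $b_{W}$ is close to the rank one form $g(x)h(x)$. Its largest eigenvalue relative to $\langle\cdot,\cdot\rangle$ is then simple. Subtracting this eigenvalue from $W$, we get a smooth function $W_{1}$ for which $b_{W_{1}}$ has a one dimensional kernel. Let $u_{1}$ span this kernel, with its sign chosen such that $u_{t}\coloneqq(1-t)f+tu_{1}\ne0$ for $0\le t\le1$.

The analytic function $u_{t}$ vanishes only on a null set, so $b_{u_{t}^{2}}$ is positive definite. Hence there is a unique $g_{t}\in E$ with
\[
\int u_{t}^{2}g_{t}h=\int W_{1}u_{t}h\qquad\text{for all }h\in E.
\]
It depends rationally on $t$, and $g_{1}=0$. Put $W_{t}\coloneqq W_{1}-u_{t}g_{t}$. By construction, $u_{t}$ lies in the kernel of $b_{W_{t}}$. The matrix of $b_{W_{t}}$ is rational in $t$ and has rank $\dim E-1$ at $t=1$. So it has this rank for all but finitely many $t\in[0,1]$.

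Fix such a $t$ with $\|u_{t}-f\|_{\F}<\delta/2$. Then $u_{t}$ belongs to the simple eigenvalue $0$ of the compression of $K_{W_{t}}$. The perturbation result above gives the claim for $W\coloneqq\eps W_{t}$ with small $\eps\ne0$.
\end{proof}

\end{document}
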